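# Identification of Plumes Using Separately Calibrated Sensors: The Cost of Unknown Error Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract -** We consider a plume observed by $n$ sensors that have been calibrated one at a time. Successive snapshots are independent and identically distributed, but the readings within a snapshot have an arbitrary, unknown joint distribution $Q$. We study the cost of not knowing $Q$, among methods that miss the true plume with probability at most $\epsilon=e^{-L}\le 1/20$ under every correlation. Suppose that the number of candidate plumes is fixed, and that the sensors are quantized and exactly calibrated, with level probabilities bounded away from zero. Let $D$ be the relative entropy from $Q$ to the joint distributions that fit a false candidate. Even a method designed for $Q$ needs $(L-O(\sqrt L))/D$ snapshots to eliminate this candidate with probability one half. We present a single method that does so in $(L+O(\sqrt{L\ln n}))/D$ snapshots for every $Q$, with work per snapshot linear in $n$. For large $n$ and $L\le\sqrt n/2$, the order of the second term cannot be improved in the worst case. We also localize a continuum of product-form plumes when smooth response curves are known only to a tolerance. For quantized sensors, small tolerance and interior plumes, the precision is within a factor $O(1+\sqrt{\ln n/L})$ of the best possible for the given $Q$, and this factor is sharp.

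**Keywords:** Sensor network, plume identification, unknown correlation, calibration, sequential test, instance optimality.

## 1 Introduction

Networks that monitor chemical or radiological releases may contain many inexpensive sensors. Their errors are coupled by turbulence, temperature and shared interference. Such coupling can make a thousand sensors no more informative than three. It can also make errors cancel, so that a well-chosen combination of readings is almost free of noise.

Rao [1] studied the identification of a product-form plume by three sensors with correlated errors of unknown distribution. Since trial plumes cannot be released in the field, he proposed a hybrid training method. The plume equation supplies intensities, and the sensors are exposed to these intensities in a laboratory. His guarantee treats the laboratory readings as samples of the joint distribution met in the field. He noted that marginal distributions do not suffice for Bayesian fusion, and left larger networks for further study.

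A laboratory can reproduce the intensity at a sensor, but in general not the correlations of the deployment site. Hybrid training then provides only the marginal distributions. We call a method *valid* if its confidence guarantee holds for all joint distributions with these marginals. Our question is whether one valid method can perform, under every correlation, nearly as well as the best valid method designed for that correlation.

One line of earlier work plans for the worst correlation. Covariance intersection [2] is the standard example. Cocci and Plagborg-Møller [3] showed that the worst-case efficient estimator keeps only as many measured moments as there are parameters. Such rules give up the benefit of a large network. Optimally weighted moment estimators recover it asymptotically when the number of moments is fixed [4].

The closest work concerns sequential tests of moment constraints. There the optimal number of samples is asymptotic to $L/D$ as $L=\ln(1/\epsilon)\to\infty$, where $D$ is the relative entropy from the true distribution to the hypothesis under test [5, 6, 7]. It is attained by betting with a portfolio algorithm, whose regret is added to $L$ in the finite-sample bound. With $N$ constraints and $t$ samples, the standard regret bounds have order $N\ln t$ [8] or, for suitably bounded returns, $\sqrt{t\ln N}$ [9]. The first is linear in the size of the network. The second leads to a sample bound of order $1/D^2$ instead of $1/D$.

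The plume equation permits a much better result, because it supplies the marginals of each rival plume as well as those of the plume under test. Our method uses this as follows:

(i) for every pair of candidates, the plume equation and the calibration give the exact mean return of every bet that is additive across sensors;

(ii) the field snapshots are used to learn only the loss that such a bet suffers from fluctuations; and

(iii) a candidate is eliminated once a bet against it has gained enough.

For quantized, exactly calibrated sensors and finitely many candidates, this takes at most

$$\frac{L+O(\sqrt{L\ln n})}{D}$$

snapshots (Theorem 1). The implied constant depends on the smallest level probability, the number of candidates and the desired probability of success. It does not depend on the correlation or on $D$. The first term is necessary, up to $O(\sqrt L)$, for every joint distribution (Theorem 5). The second is necessary for some, when $n$ is large and $L\le\sqrt n/2$ (Theorem 10). At fixed confidence, ignorance of the correlation therefore costs a worst-case factor of order exactly $\sqrt{\ln n}$. Theorems 6 and 7 give corresponding bounds for a smooth continuum of plumes and finite training samples. All comparisons are with valid methods. A fuser that is told the joint distribution under every candidate can do better.

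Several tools are borrowed. The dual formula for $D$ belongs to the theory of log-optimal portfolios [6, 10]. Our update is the exponentiated gradient rule of [9], with part of the gradient replaced by its known mean and applied in advance as in [11]. Regret bounds that improve when losses are small appear in [12, 13], and $\ell_1$-penalized variance reduction appears in [14]. Section 5 uses the second moment method for sparse mixtures [15]. To our knowledge, neither the overhead $\sqrt{L\ln n}$ nor its necessity was known.

Section 2 gives the model. Section 3 treats finitely many candidates, and Section 4 treats training and localization in the plane. Section 5 constructs a worst-case network.

## 2 Plume and Sensor Model

A product-form plume has intensity $A(t)e^{-r}$ at distance $r$ from its origin $s$. We observe it during a period of constant injection, so it is described by $\theta=(s,\ln A)\in\mathbb R^3$. The log-intensity at sensor $S_i$ is $\theta_3-|s-S_i|$, for $i=1,\dots,n$ with $n\ge3$. The set of candidate plumes is $\Theta$.

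A *snapshot* is the vector of all $n$ readings. The snapshots $Y_1,Y_2,\dots$ are independent, with common distribution $Q$. Calibration concerns $N$ statistics $f=(f_1,\dots,f_N)$. Each takes values in $[0,1]$ and depends on one sensor, and its mean depends only on the intensity at that sensor. The plume equation and the laboratory together give a table $\mu(\theta)\in\mathbb R^N$ of these means, with a tolerance $\tau\ge0$. The joint distributions that fit $\theta$ are

$$\Pi_\tau(\theta)=\{Q:\|\mathbb E_Qf-\mu(\theta)\|_\infty\le\tau\},\qquad \Pi(\theta)=\Pi_0(\theta).$$

The network is *$p$-quantized* if:

- each sensor has finitely many levels, and at least two;
- the $f_j$ are the indicators of all sensor-level pairs; and
- the table assigns to each sensor a probability vector with entries at least $p$.

In this case $p\le1/2$ and $N\le n/p$, and $\Pi(\theta)$ consists of all couplings of the calibrated marginals.

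Throughout, $0<\epsilon\le1/20$ and $L=\ln(1/\epsilon)$. A possibly randomized method that returns a set $\mathcal C\subseteq\Theta$ is *valid* if

$$P_Q\{\theta\in\mathcal C\}\ge1-\epsilon\qquad\text{for all }\theta\in\Theta,\ Q\in\Pi_\tau(\theta).$$

Validity of a planar precision region for $s$ is defined in the same way. Finally, let

$$D(Q,\theta')=\inf_{W\in\Pi(\theta')}\mathrm{KL}(Q\,\|\,W).$$

This quantity depends strongly on the correlation. If the marginals of $Q$ differ from $\mu(\theta')$ by $z$, then $D$ may have order $z^2$, as it does for a single sensor. It may also have order $z$, as in Section 5.

## 3 Sequential Elimination Method

In this section the network is $p$-quantized, $\tau=0$, and $\Theta$ has $M\ge2$ elements. The table is otherwise arbitrary, so it may come from any dispersion model and any number of sources.

### 3.1 Elimination Procedure

Choose $\delta\in(0,1)$, and set $B=1/p$, $\ell=\ln(2M/\delta)$ and

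$$\omega=\sqrt{\frac{\ln N+\ell}{L+\ell}},\qquad \lambda=\frac1{1+\omega},\qquad \nu=\frac{\omega}{8B^3}.$$

For each ordered pair $(\theta,\theta')$ of distinct candidates, define

$$X_j=\frac{f_j}{\mu_j(\theta')}\in[0,B],\qquad m_j=\frac{\mu_j(\theta)}{\mu_j(\theta')}.$$

The pair keeps a score, starting from $Z_0=0$. At each time $t$ it performs the following steps.

(i) Form the probability vector $w_t$ with
$$w_{t,j}\propto\exp\Big\{\nu\Big(t\,m_j-\sum_{k<t}c_kX_j(Y_k)\Big)\Big\}.$$

(ii) Read $Y_t$ and set
$$u_t=\lambda\,(w_t\cdot X(Y_t)-1),\qquad c_t=\frac{u_t}{1+u_t},\qquad Z_t=Z_{t-1}+\ln(1+u_t).$$

(iii) If $Z_t\ge\ln(M/\epsilon)$, eliminate $\theta'$ permanently.

Each pair needs $O(N)$ operations per snapshot.

### 3.2 Performance Analysis

We first state the guarantee, and then derive it from a general inequality in Theorem 4. Put
$$\Omega=\sqrt{(L+\ell)(\ln N+\ell)}.$$

**Theorem 1** *Let $\theta$ be the true plume and let $Q\in\Pi(\theta)$ be arbitrary.*

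*(a) With probability at least $1-\epsilon$, $\theta$ is never eliminated.*

*(b) With probability at least $1-\delta$, at all times $t$, every surviving candidate $\theta'$ satisfies*
$$t\,D(Q,\theta')\le L+90\,p^{-3}\,\Omega .$$

**Corollary 2** *Suppose that $D_*=\min_{\theta'\ne\theta}D(Q,\theta')>0$. After any number of snapshots greater than $(L+90p^{-3}\Omega)/D_*$, the true plume is the only survivor with probability at least $1-\epsilon-\delta$.*

For $-1<u\le B-1$, let
$$\phi(u)=u-\ln(1+u),\qquad v(u)=\frac{u^2}{1+u}.$$
Then $u^2\le Bv$, and

$$v-\phi=\ln(1+u)-\frac u{1+u}=v\int_0^1\frac{1-y}{1+yu}\,dy\ \ge\ \frac v{2B}.\tag{1}$$

We also have

$$e^{\eta\phi}\le1+\eta\phi+B\eta^2v\qquad(0\le\eta\le1/B).\tag{2}$$

For $u\ge0$, this follows from $\phi\le\min(B,v)$ and the inequality $e^y\le1+y+y^2$, valid for $y\le1$. For $u<0$, use $e^{\eta\phi}-1-\eta\phi\le\eta^2(e^\phi-1)$ and $e^\phi-1=(e^u-1-u)/(1+u)\le v/2$.

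Fix $\theta'$ and write $D=D(Q,\theta')$. Expectations are under $Q$ unless indicated otherwise. If $U\ge0$ has mean one under every $W\in\Pi(\theta')$, Jensen's inequality gives $\mathbb E\ln(UW/Q)\le0$ for each such $W$. Hence

$$D\ge\mathbb E\ln U.\tag{3}$$

**Lemma 3** *Let $w^*$ maximize $\mathbb E\ln(w\cdot X)$ over probability vectors, and put $X^*=w^*\cdot X$. Then $D=\mathbb E\ln X^*$, and some $W\in\Pi(\theta')$ satisfies $Q\le X^*W$. For any $0<\lambda\le1$, the variable $u=\lambda(X^*-1)$ satisfies*
$$\mathbb E\ln(1+u)\ge\lambda D,\qquad \mathbb Ev(u)\le2B\,\mathbb E\ln(1+u).$$

**Proof** We have $X^*>0$ on the support of $Q$, and optimality gives $\mathbb E[X_j/X^*]\le1$ for every $j$. The measure $Q/X^*$ therefore gives each level $j$ mass at most $\mu_j(\theta')$. Summing over the levels of one sensor gives $\mathbb E[1/X^*]\le1$.

The deficits in the marginals have the same total at every sensor. Adding a product measure with these deficits as marginals yields the required $W$. Thus $D\le\mathbb E\ln X^*$, and (3) gives equality.

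The bound $\mathbb E\ln(1+u)\ge\lambda D$ follows from concavity. Convexity gives $\mathbb E[1/(1+u)]\le1$, that is, $\mathbb E[u/(1+u)]\ge0$. The last claim now follows from (1). □

We use Ville's inequality below: a nonnegative supermartingale that starts at one ever reaches $y$ with probability at most $1/y$.

**Theorem 4** *Let $Q\in\Pi(\theta)$. With probability at least $1-2e^{-\ell}$, the score of the pair $(\theta,\theta')$ satisfies, for all $t$,*
$$tD\le(1+3\omega)Z_t+\frac{24B^3\ln N}{\omega}+16B^2\ell\Big(4+3\omega+\frac1\omega\Big).$$

**Proof** For a probability vector $w$, put
$$u_k(w)=\lambda(w\cdot X(Y_k)-1),\qquad g(w)=\lambda(w\cdot m-1).$$
Since $m=\mathbb EX$, the mean of $u_k(w)$ is $g(w)$, whatever the correlation. Let

$$V=\sum_{k\le t}v(u_k),\qquad \rho=\lambda\nu B^2=\frac{1-\lambda}{8B},\qquad r_1=\frac{\lambda\ln N}{\nu},\qquad r_2=\frac{B\ell}{\rho}.$$

*Step 1: regret.* Define
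$$\Phi_t=\sum_j\exp\Big\{\nu\sum_{k\le t}\big(m_j-c_kX_j(Y_k)\big)\Big\},$$
so that $\Phi_0=N$ and

$$\frac{\Phi_t}{\Phi_{t-1}}=\frac{\sum_jw_{t,j}\,e^{-\nu c_tX_j(Y_t)}}{\sum_jw_{t,j}\,e^{-\nu m_j}}.$$

The denominator is at least $e^{-\nu w_t\cdot m}$. Since $-c_t\le1/\omega$, the exponents in the numerator are at most one, so $e^y\le1+y+y^2$ applies. Moreover,
$$\sum_jw_{t,j}X_j(Y_t)^2\le B\,w_t\cdot X(Y_t)\le B^2(1+u_t).$$
Therefore
$$\ln(\Phi_t/\Phi_{t-1})\le\nu\,w_t\cdot\big(m-c_tX(Y_t)\big)+\nu^2B^2v(u_t).$$
Also $\ln\Phi_t\ge\nu\sum_{k\le t}w\cdot(m-c_kX(Y_k))$ for every probability vector $w$. Summing and multiplying by $\lambda/\nu$ gives

$$\sum_{k\le t}\big[g(w)-g(w_k)-c_k(u_k(w)-u_k)\big]\le r_1+\rho V.\tag{4}$$

*Step 2: concentration.* Let $\eta=\rho/B$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, the variable $\exp\{\eta g(w_k)-\eta u_k-\eta^2u_k^2\}$ has conditional mean at most one. With probability at least $1-e^{-\ell}$, for all $t$,

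$$\sum_{k\le t}g(w_k)\le\sum_{k\le t}u_k+\rho V+r_2.\tag{5}$$

Let $u=\lambda(X^*-1)$. By (2), with probability at least $1-e^{-\ell}$, for all $t$,

$$\sum_{k\le t}\phi(u_k(w^*))\le t\,\mathbb E\phi(u)+\rho t\,\mathbb Ev(u)+r_2.\tag{6}$$

Assume both events. Since $\sum u_k=Z_t+\sum\phi(u_k)$, (4) and (5) give, for every $w$,

$$t\,g(w)-\sum_{k\le t}\big[\phi(u_k)+c_k(u_k(w)-u_k)\big]\le Z_t+r_1+r_2+2\rho V.\tag{7}$$

*Step 3: the score controls the fluctuations.* Take $w_j=\mu_j(\theta')$ on the levels of one sensor, and $w_j=0$ elsewhere. Then $w\cdot X\equiv1$, so the left side of (7) equals $\sum(v-\phi)(u_k)$. By (1), this is at least $V/(2B)$. Since $2\rho\le1/(4B)$, we obtain

$$0\le V\le4B(Z_t+r_1+r_2).\tag{8}$$

*Step 4: comparison with the best bet.* Take $w=w^*$ in (7). The function $\phi$ is convex and $\phi'(u_k)=c_k$, so each bracket is at most $\phi(u_k(w^*))$. By (6) and Lemma 3, the left side is at least $(1-2B\rho)\lambda tD-r_2$. Together with (8), this gives

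$$(1-2B\rho)\lambda\,tD\le(1+8B\rho)(Z_t+r_1+2r_2).$$

For $y=8B\rho=1-\lambda$ we have $(1+y)/(1-y/4)\le1+2y$ and $(1+2y)/\lambda=1+3\omega$. Hence $tD\le(1+3\omega)(Z_t+r_1+2r_2)$. The claim follows from $(1+3\omega)\lambda\le3$ and $2r_2=16B^2\ell(1+1/\omega)$. □

**Proof of Theorem 1** If the second member of a pair is the true plume, every $X_j$ has mean one, so $e^{Z_t}$ is a martingale. Ville's inequality and a union bound give (a).

For (b), apply Theorem 4 to every pair whose first member is the true plume. The total failure probability is at most $2Me^{-\ell}=\delta$. A survivor has $Z_t\le L+\ell$. Each of $\ell$, $\omega(L+\ell)$ and $(\ln N+\ell)/\omega$ is at most $\Omega$. Since $B\ge2$,
$$tD\le L+(4+24B^3+128B^2)\,\Omega\le L+90B^3\Omega.\qquad\square$$

Part (a) remains true when the correlation changes over time, provided that the conditional marginals given the past agree with the table.

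The next bound applies to every joint distribution, and to methods designed with knowledge of it.

**Theorem 5** *Suppose that*
$$T\,D(Q,\theta')\le\max\{pL/100,\ L-6\sqrt{L/p}\}.$$
*Then every valid method that uses $T$ snapshots retains $\theta'$ with probability at least $3/4$ under $Q$.*

**Proof** The sum $\sum_{t\le T}\ln X^*(Y_t)$ has mean $TD$. Its variance is at most $2BTD$, by Lemma 3 and the inequality $\ln^2(1+u)\le v(u)$. Where the sum is at most $L-2$, we have $Q^T\le e^{L-2}W^T$, with $W$ as in Lemma 3. Validity under $W$ and Chebyshev's inequality give

$$P_Q\{\theta'\notin\mathcal C\}\le e^{-2}+\frac{2BTD}{(L-2-TD)^2}.$$

Since $L\ge\ln20$ and $B\ge2$, the last term is at most $0.08$ under either bound on $TD$. □

## 4 Training and Localization

We now let $\Theta\subset\mathbb R^3$ be compact and convex, with nonempty interior, and allow $0\le\tau\le1$. The statistics $f_j$ are arbitrary. For example, they may be threshold indicators of analog readings. Let $J(\theta)$ be the $N\times3$ Jacobian of the table. We assume that, for all $\theta,\theta'\in\Theta$ and $h\in\mathbb R^3$,

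**(A1)** $\|(J(\theta)-J(\theta'))h\|_\infty\le\Lambda|\theta-\theta'|\,|h|$;

**(A2)** $|\theta-\theta'|\le\kappa\max_{j\le3}|\mu_j(\theta)-\mu_j(\theta')|$.

Condition (A2) says that three ideal sensors suffice for triangulation. It implies $|h|\le\kappa\max_{j\le3}|(J(\theta)h)_j|$. By duality, every $\zeta\in\mathbb R^3$ can be written as

$$\zeta=J(\theta)^\top w,\qquad w\text{ supported on }\{1,2,3\},\quad\|w\|_1\le\kappa|\zeta|.\tag{9}$$

For product-form plumes, both conditions hold with constants independent of $n$ in the following setting:

- the mean responses, as functions of log-intensity, have uniformly bounded first and second derivatives;
- $f_1,f_2,f_3$ belong to $S_1,S_2,S_3$, and their responses have slopes bounded away from zero; and
- the monitoring region lies in the open triangle $S_1S_2S_3$, at least a fixed distance from every sensor.

Here (A1) is the chain rule. For (A2), the unit vectors from $S_1,S_2,S_3$ to $s$ positively span the plane, uniformly over the region. By convexity of distance, moving $s$ to $s'$ increases one of the three distances by at least $c|s-s'|$, for a constant $c>0$. By symmetry, it decreases another by at least as much. Some log-intensity therefore changes by at least $|\theta_3-\theta_3'|+c|s-s'|$.

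### 4.1 Training Procedure

In this setting, let $C_0$ bound the second derivatives of the responses, and let $\tau>0$.

(i) Cover the log-intensities allowed by the plume equation with a grid of spacing $\sqrt{\tau/C_0}$. Let $M_0$ be the number of grid values.

(ii) Expose each sensor separately to each grid value, and collect $l\ge32\tau^{-2}\ln(2NM_0/\delta)$ independent readings.

(iii) Fit curves that obey the same constraints as the true responses and lie within $\tau/8$ of the sample means on the grid.

By Hoeffding's inequality, the true curves are feasible in (iii) with probability at least $1-\delta$. The fitted and true curves then differ by at most $\tau/4$ on the grid, and by at most $\tau/2$ everywhere. Hence the field distribution lies in $\Pi_{\tau/2}(\theta)$, whatever the plume and the correlation.

### 4.2 Localization Procedure

Suppose that $T\ge\max(8,L)$ snapshots are available. Put

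$$a=\frac LT,\qquad b_0=\tau+\frac LT,\qquad b_1=b_0+\frac{\sqrt{L\ln N}}T.$$

Also put $T_0=\lfloor T/4\rfloor$, $\beta=\epsilon/12$, $H=20Tb_1^2/a$, $q=2+\ln N$ and $q'=q/(q-1)$.

(i) *Triangulate.* Let $\bar f$ be the mean of $f$ over the first $T_0$ snapshots. Choose $\tilde\theta\in\Theta$ to minimize $\max_{j\le3}|\mu_j(\tilde\theta)-\bar f_j|$. Set
$$d=2\kappa\Big(\tau+\sqrt{\ln(6/\beta)/(2T_0)}\Big).$$

The next two steps are carried out for each coordinate $k=1,2$ of the origin.

(ii) *Learn weights.* Group the next $2T_0$ snapshots into pairs, and let $\Delta_t$ be the difference of the two values of $f$ in pair $t$. On $\mathcal K=\{w:J(\tilde\theta)^\top w=\mathbf e_k\}$, define
$$\Psi_t(w)=H\|w\|_{q'}^2+\sum_{i\le t}(w\cdot\Delta_i)^2.$$
Let $w_t$ minimize $\Psi_{t-1}$, and let $\bar w$ be the average of $w_1,\dots,w_{T_0}$.

(iii) *Correct.* Evaluate $\tilde\theta_k+\bar w\cdot(f-\mu(\tilde\theta))$ on $T_0$ further snapshots. Let $\hat s_k$ be the sample mean and $\hat\sigma^2$ the unbiased sample variance. Set
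$$\gamma_k=\hat\sigma\sqrt{\frac{2\ln(2/\beta)}{T_0}}+\|\bar w\|_1\Big(\frac{7\ln(2/\beta)}{3(T_0-1)}+\tau+\frac{\Lambda d^2}2\Big).$$

The precision region is the rectangle with sides $[\hat s_k-\gamma_k,\hat s_k+\gamma_k]$.

### 4.3 Performance Analysis

Write $\sigma^2(w)=\mathrm{Var}_Q(w\cdot f)$. The attainable precision under $Q$ is described by

$$\Gamma(b)=\max_{k=1,2}\ \min_{w:\,J(\theta)^\top w=\mathbf e_k}\sqrt{a\,\sigma^2(w)+b^2\|w\|_1^2}.$$

By (9), $\Gamma(b)\le\kappa(\sqrt a+b)$, which is the three-sensor bound. Under favorable correlations, the variance term can vanish.

**Theorem 6** *Assume (A1) and (A2), and let $Q\in\Pi_\tau(\theta)$. With probability at least $1-\epsilon$, the precision region contains $s$ and has diameter at most $C\,\Gamma(b_1)$. The constant $C$ depends only on $\Lambda$ and $\kappa$.*

**Theorem 7** *Assume (A1) and (A2). Let $\theta$ be at distance at least $r_0>0$ from the boundary of $\Theta$, and let $Q\in\Pi_{\tau/2}(\theta)$. Suppose either that $\tau\ge L/T$, or that the network is $p$-quantized and $\tau\le p$. Then, under $Q$, every valid precision region has diameter at least $c\,\Gamma(b_0)$ with probability at least $1/2$. The constant $c>0$ depends only on $\Lambda,\kappa,r_0$ and, in the second case, on $p$.*

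Since $\Gamma(b_1)\le(b_1/b_0)\Gamma(b_0)$, we obtain the following.

**Corollary 8** *Under the conditions of Theorem 7, the procedure is optimal for each $Q$ within a factor $O(1+\sqrt{\ln N/L})$. If $\tau\ge(L+\sqrt{L\ln N})/T$, it is optimal within a constant factor, and no quantization assumption is needed.*

For the upper bound, define the norm $\|w\|_*=(a\sigma^2(w)+b_1^2\|w\|_1^2)^{1/2}$.

**Lemma 9** *Condition on $\tilde\theta$ and fix $w^\circ\in\mathcal K$. With probability at least $1-2\beta$, we have $\|\bar w\|_*\le C\|w^\circ\|_*$, where $C$ is absolute.*

**Proof** We have $\|w\|_{q'}\le\|w\|_1\le e\|w\|_{q'}$ and $H\ge e^2\max\{q,\ln(1/\beta)\}$. The function $\frac12\|\cdot\|_{q'}^2$ is $(q'-1)$-strongly convex with respect to $\|\cdot\|_{q'}$ [16]. Hence, on $\mathcal K$,
$$\Psi_{t-1}(w)-\Psi_{t-1}(w_t)\ge\|w-w_t\|_1^2\ge((w-w_t)\cdot\Delta_t)^2.$$
Adding $(w\cdot\Delta_t)^2$ gives $\min\Psi_t\ge\min\Psi_{t-1}+\frac12(w_t\cdot\Delta_t)^2$. Therefore

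$$\sum_t(w_t\cdot\Delta_t)^2\le2\Psi_{T_0}(w^\circ),\qquad H\|w_t\|_1^2\le e^2\Psi_{T_0}(w^\circ).\tag{10}$$

Consider adapted variables $U_t\in[0,\bar U]$ with conditional means $\tilde U_t$. Each of the inequalities
$$\sum U_t\le2\sum\tilde U_t+\bar U\ln\tfrac1\beta,\qquad \tfrac12\sum\tilde U_t\le\sum U_t+\bar U\ln\tfrac1\beta$$
holds with probability at least $1-\beta$. This follows from Ville's inequality, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

Since $\mathbb E(w\cdot\Delta_t)^2=2\sigma^2(w)$, the first inequality gives
$$\Psi_{T_0}(w^\circ)\le\bar\Psi:=4T_0\sigma^2(w^\circ)+2H\|w^\circ\|_1^2.$$
On this event, (10) gives $\|w_t\|_1^2\le\bar U:=e^2\bar\Psi/H$ for all $t$.

Apply the second inequality to $U_t=(w_t\cdot\Delta_t)^2\,\mathbf 1\{\|w_t\|_1^2\le\bar U\}$. When both events hold, $\sum_t\sigma^2(w_t)\le3\bar\Psi$. By convexity,
$$T_0\sigma^2(\bar w)+H\|\bar w\|_1^2\le(3+e^2)\bar\Psi.$$
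Multiply by $a/T$ and use $T/8\le T_0\le T/4$. □

**Proof of Theorem 6** By Hoeffding's inequality and (A2), $|\tilde\theta-\theta|\le d$ with probability at least $1-\beta$. Note that $d^2\le Cb_0$ and $b_0\le2$.

Let $w^*$ attain the minimum for coordinate $k$ in $\Gamma(b_1)$. By (A1), $|\mathbf e_k-J(\tilde\theta)^\top w^*|\le\Lambda d\|w^*\|_1$. By (9), there is a $w'$ with $w^*+w'\in\mathcal K$ and
$$\|w'\|_*\le(\sqrt a+b_1)\,\kappa\Lambda d\,\|w^*\|_1\le Cb_1\|w^*\|_1.$$
Lemma 9, applied to $w^\circ=w^*+w'$, gives $\|\bar w\|_*\le C\Gamma(b_1)$.

Condition on steps (i) and (ii). The values in step (iii) are independent and identically distributed in an interval of length $\|\bar w\|_1$. By Taylor's formula, their mean differs from $s_k$ by at most $\|\bar w\|_1(\tau+\Lambda d^2/2)$.

We use two results of Maurer and Pontil [17] for $T_0$ such variables in an interval of unit length. Each one-sided deviation of the sample mean exceeds
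$$\hat\sigma\sqrt{\frac{2\ln(2/\beta)}{T_0}}+\frac{7\ln(2/\beta)}{3(T_0-1)}$$
with probability at most $\beta$. Also, $\hat\sigma$ exceeds the standard deviation by more than $\sqrt{2\ln(1/\beta)/(T_0-1)}$ with probability at most $\beta$.

After scaling, these give $|\hat s_k-s_k|\le\gamma_k\le C\|\bar w\|_*$. The failure probabilities for both coordinates total at most $11\beta<\epsilon$. □

**Proof of Theorem 7** We construct a distribution close to $Q$ that fits a displaced plume. Let $k$ and $w$ attain $\Gamma=\Gamma(b_0)$, and let $\Sigma$ be the covariance matrix of $f$. The optimality condition is
$$a\Sigma w+b_0^2\|w\|_1\,y=\Gamma J(\theta)h$$
for some $h\in\mathbb R^3$ and some $y$ with $\|y\|_\infty\le1$ and $y\cdot w=\|w\|_1$. Taking the inner product with $w$ gives $h_k=\Gamma$.

The function $\xi=a\,w\cdot(f-\mathbb Ef)/\Gamma$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le a,\qquad|\xi|\le a/b_0\le1,\qquad\|J(\theta)h-\mathbb E[\xi f]\|_\infty\le b_0.$$
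In particular, $|h|\le\kappa(\sqrt a+b_0)\le3\kappa\sqrt{b_0}$.

For a sufficiently small constant $c\le1/8$, the plume $\theta'=\theta+ch$ lies in $\Theta$. Put
$$W_1=(1+c\xi)Q,\qquad m'=\mathbb E_Qf+\mu(\theta')-\mu(\theta).$$
Then $\|m'-\mu(\theta')\|_\infty\le\tau/2$. By (A1), for small $c$,
$$\|\mathbb E_{W_1}f-m'\|_\infty\le cb_0+\Lambda c^2|h|^2/2\le2cb_0.$$

If $\tau\ge a$, then $2cb_0\le\tau/2$, and we take $W=W_1$ and $\pi=0$.

Otherwise, the network is quantized, $b_0\le2a$, and the entries of $m'$ are at least $p/2$. Put $\pi=8ca/p$, which is at most $1/2$ for small $c$. The vector
$$m'+\frac{1-\pi}\pi\,(m'-\mathbb E_{W_1}f)$$
is nonnegative and sums to one at each sensor. Let $W_2$ be the product distribution with these marginals. Then $W=(1-\pi)W_1+\pi W_2$ satisfies $\mathbb E_Wf=m'$.

In both cases $W\in\Pi_\tau(\theta')$ and, for small $c$,
$$\mathbb E_Q\frac{dQ}{dW}\le\frac{1+2c^2a}{1-\pi}\le e^{a/3}.$$
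By Cauchy–Schwarz and validity under $W$, the region misses the origin of $\theta'$ with $Q$-probability at most $(\epsilon\,e^{L/3})^{1/2}=\epsilon^{1/3}$. It therefore contains both origins with probability at least $1-\epsilon-\epsilon^{1/3}>1/2$. These are at least $c\Gamma$ apart. □

## 5 A Worst-Case Network

We now show that the terms $\sqrt{L\ln N}$ in Theorems 1 and 6 cannot be reduced in order.

Fix three sites whose open triangle contains the monitoring region, and fix a plume $\theta^0$ in the interior of $\Theta$. Place $n-4$ sensors at the first site and two at each of the others. Each sensor reads $\pm1$ with mean $\tanh(x-x^0)$, where $x$ is its log-intensity and $x^0$ is the value under $\theta^0$. Calibration is exact, and (A1) and (A2) hold.

**Theorem 10** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $L\le\sqrt n/2$. For every sufficiently large $T$, there are a plume $\theta'$ and a family $\mathcal Q\subset\Pi(\theta^0)$ such that the network is $\frac14$-quantized on $\{\theta^0,\theta'\}$ and the following hold.*

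*(a) Every $Q\in\mathcal Q$ satisfies*
$$T\,D(Q,\theta')\ge L+c\sqrt{L\ln n}.$$
*Nevertheless, every method that uses $T$ snapshots and is valid on $\{\theta^0,\theta'\}$ retains $\theta'$ with probability at least $2/3$ under some $Q\in\mathcal Q$.*

*(b) If also $L\le c\ln n$, then $\Gamma(b_0)\le\kappa L/T$ for every $Q\in\mathcal Q$. Nevertheless, every valid precision region has diameter at least $c\sqrt{L\ln n}/T$ with probability at least $1/2$ under some $Q\in\mathcal Q$.*

**Proof** *Construction.* In all distributions below, the two sensors at the second site give opposite fair readings, independently of everything else. The same holds at the third site. Denote the readings at the first site by $y_0,y_1,\dots,y_{n-5}$. Put
$$K=\lfloor(n-5)^{1/4}\rfloor,\qquad G=\tfrac12\ln K.$$
For large $n$ we have $L\le K^2$. Parameters $F>0$, $\alpha\in(0,1/4]$ and $r\in(0,1]$ will be chosen independently of $T$. Set
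$$\pi=\frac FT,\qquad z=\frac{\pi\alpha}{2(1-\alpha^2)}.$$

For large $T$, the inverse function theorem gives a plume $\theta'$ under which the readings have mean $-z$ at the first site and mean zero elsewhere. A difference of two log-intensities is 2-Lipschitz in the origin, so the origins of $\theta'$ and $\theta^0$ are at least $z/2$ apart.

Define a reference distribution $R$ as follows. With probability $\pi$, the snapshot is *free*, and the $y_i$ are independent and fair. Otherwise it is *locked*, with $y_0$ fair and $y_i=-y_0$ for all $i\ge1$. We retain the type of each snapshot as an auxiliary mark.

Fix $K$ disjoint blocks of $K^3$ indices in $\{1,\dots,n-5\}$. For a set $I$ with one index in each block, let $Q_I$ have density
$$\prod_{i\in I}(1-ry_0y_i)\ \text{ on free snapshots},\qquad 1\ \text{ on locked snapshots},$$
relative to $R$. These distributions have fair marginals, and they form $\mathcal Q$.

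Finally, let $W$ have density
$$\frac1{1+\alpha y_0}\ \text{ on free snapshots},\qquad 1+\frac{z(y_0-2\alpha)}{1-\pi}\ \text{ on locked snapshots}.$$
Its total mass is one. The free snapshots contribute $-2z$ to the mean of $y_0$ and nothing to the other means. The locked snapshots contribute $z$ and $-z$, respectively. Thus $W\in\Pi(\theta')$.

*Choice of parameters.* Let
$$\psi(\alpha)=\frac{\alpha^2}{1-\alpha^2}+\frac12\ln(1-\alpha^2)\in[\alpha^2/2,\alpha^2].$$

- **Case 1:** $L\le G/1600$. Take $F=G$, $r=1$ and $\alpha^2=L/(100G)$.
- **Case 2:** $L>G/1600$. Take $\alpha=1/4$, $F=(L-10\sqrt L)/\psi(1/4)$ and $r^2=G/(200F)$. For large $n$ we have $L\ge400$, so $8L\le F\le32L$ and $r<1$.

In both cases, $Fr^2\le G$ and $F\ge G/200$.

*Under $R$, the candidate $\theta'$ is retained.* As $T\to\infty$, the variable $\ln(dR^T/dW^T)$ has mean $F\psi(\alpha)+o(1)$ under $R$. Its variance is at most $F(4\alpha/3)^2+o(1)$, and hence at most $2F\alpha^2$ for large $T$.

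In Case 1, the mean and variance are at most $L/100+o(1)$ and $L/50$. In Case 2, they are at most $L-10\sqrt L+o(1)$ and $4L$. By Chebyshev's inequality, the variable exceeds $L-2$ with probability at most $0.1$. As in Theorem 5, a valid method therefore eliminates $\theta'$ under $R$ with probability at most $e^{-2}+0.1<1/4$.

*The family is indistinguishable from $R$.* There are at most $2F$ free snapshots, except with probability at most $1/F$. Condition on marks with this property. Under $R$, the products $y_0y_i$, $i\ge1$, in free snapshots are independent fair signs. For independent uniform $I$ and $I'$, the likelihood ratio averaged over $I$ therefore has second moment at most
$$\mathbb E\,(1+r^2)^{2F|I\cap I'|}\le(1+K^{-3}e^{2G})^K\le e^{1/K}.$$
The total variation distance between $R^T$ and the average of the $Q_I^T$ is thus at most $1/F+\frac12(e^{1/K}-1)^{1/2}$. This is below $1/12$ for large $n$. Hence $\theta'$ is retained with probability at least $2/3$ under some $Q_I$.

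*Each member is far from $\Pi(\theta')$.* Let $\bar y$ be the average of the $y_i$ over $I$. For $0\le x\le1/2$, inequality (3) applies to
$$U_x=\frac{1+x(y_0+\bar y)}{1-2xz}.$$

In Case 1, $y_0+\bar y=0$ almost surely under $Q_I$. Taking $x=1/2$ gives
$$TD\ge Tz\ge\sqrt{LG}/20\ge L+\sqrt{LG}/40.$$

In Case 2, take $x=\alpha$. On locked snapshots, $y_0+\bar y=0$. On free snapshots, $y_0+\bar y=y_0\zeta$, where $\zeta\in[0,2]$ is independent of $y_0$, has mean $1-r$, and has variance at most $1/K$. The second derivative of $\frac12\ln(1-\alpha^2\zeta^2)$ has absolute value at most one on $[0,2]$. Hence
$$\mathbb E\ln(1+\alpha y_0\zeta)=\tfrac12\mathbb E\ln(1-\alpha^2\zeta^2)\ge\tfrac12\ln(1-\alpha^2)+\frac{\alpha^2r}2-\frac1{2K}.$$
Using $-\ln(1-2\alpha z)\ge2\alpha z$ and $L\le K^2$, we obtain
$$TD\ge F\psi(\alpha)+\frac{Fr}{32}-\frac F{2K}\ge L+\frac{\sqrt{LG}}{160}-26\sqrt L.$$
Since $G$ has order $\ln n$, part (a) follows for large $n$.

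For (b), a small enough $c$ places us in Case 1. Every site then has a pair of sensors with opposite readings. Splitting each weight in (9) equally over such a pair gives $\sigma(w)=0$ and $\|w\|_1\le\kappa$, so $\Gamma(b_0)\le\kappa L/T$. By (a), under some $Q_I$ the region contains both origins with probability at least $2/3-\epsilon>1/2$. Their distance is at least $z/2\ge\sqrt{LG}/(40T)$. □

## 6 Conclusions

We showed that separate calibration and a plume equation suffice to exploit an arbitrary spatial correlation nearly as well as any valid method designed for it. For quantized, exactly calibrated sensors and a fixed candidate list, the worst-case overhead has order $\sqrt{L\ln n}$ when $n$ is large and $L\le\sqrt n/2$. For smooth product-form models, the quantity $\Gamma$ expresses the attainable precision in terms of the correlation, the observation time and the training tolerance.

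The dependence of Theorem 1 on $p$, $M$ and $\delta$ has not been optimized. The dependence on $p$ matters for radiation counters with rare counts. Our efficiency bounds also require independent snapshots and constant injection, and extending them to an unknown time-varying injection term remains open.
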